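\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\sps}[1]{^{(#1)}}

\title{Sharp global convergence of approximate Newton policy gradient algorithms, uniformly in the regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gupta, Yu, Ying and Dhillon proved that their approximate Newton method for Markov decision processes with $f$-divergence regularization converges quadratically near the optimal policy. Known bounds on the time needed to get there grow like $\log(1/\tau)$ as the regularization coefficient $\tau$ tends to zero. We determine the global behavior of the unmodified method. Let $H=1/(1-\gamma)$. In the worst case over transitions, rewards, $\tau$ and the initial policy, reducing the error by a factor $\eps$ takes
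\[
\log_2\log(1/\eps)+\ell(1/\eps)+O(|S||A|H\log 2H)
\]
iterations. Here $\ell=0$ for every bounded divergence, including KL and Hellinger, $\ell=\log^*$ for reverse KL, and $\ell$ is an explicit multiple of $\log\log$ for $\alpha$-divergences with $\alpha<-1$. Lower bounds match the dependence on $\eps$ up to an additive constant and show that the factor $|S||A|$ is needed. For every separable convex regularizer, smooth or not, we also prove that the relative error after $k$ iterations is at most $(K/k)^k$, where $K=|S||A|H(2+\log H)$. The resulting iteration count is asymptotically sharp, and without separability $K$ must be exponential in the size of the model.
\end{abstract}

\section{Introduction}

Let $\mathcal M=(S,A,P,r,\gamma)$ be a Markov decision process (MDP) with finitely many states and actions, $|A|\ge2$, and discount factor $0<\gamma<1$. Action $a$ in state $s$ earns $r_{sa}$ and leads to $s'$ with probability $P^a_{ss'}$. A policy $\pi$ assigns to each state a point $\pi_s=(\pi_{sa})_a$ of the probability simplex $\Delta$. It induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. We write
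\[
m=|S||A|,\qquad H=\frac1{1-\gamma}.
\]

Given convex functions $h_s$ on $\Delta$ and a coefficient $\tau>0$, the regularized value of $\pi$ is
\[
v_\pi=(I-\gamma P_\pi)^{-1}(r_\pi-\tau h_\pi),\qquad (h_\pi)_s=h_s(\pi_s).
\]
The goal is to find a policy $\pi^*$ whose value $v^*$ is maximal in every state.

Li, Gupta, Yu, Ying and Dhillon \cite{LGYYD} treat the case where $h_s$ is an $f$-divergence. They precondition the policy gradient with a diagonal approximation of the Hessian. Their main theorem states that, with learning rate one,
\begin{equation}\label{eq:source}
\|\pi\sps{k+1}-\pi^*\|\le C\|\pi\sps k-\pi^*\|^2,
\end{equation}
provided $\pi\sps0$ is close enough to $\pi^*$. Both $C$ and the neighborhood depend on the instance.

Later work made the neighborhood explicit, with a radius proportional to $\tau/H$ in value space \cite{LHW}. Outside it, the available guarantee is contraction by $\gamma$. If $e_0$ is the initial error, this allows about $H\log(He_0/\tau)$ iterations before quadratic convergence begins. The worst case over $\tau$ then yields only the linear bound $H\log(1/\eps)$ for relative accuracy $\eps$. We ask how much of the Newton rate survives from an arbitrary start and with arbitrarily weak regularization.

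\subsection{Contributions}
\begin{itemize}
\item First, we make the quadratic convergence theorem global and uniform (Theorem~\ref{thm:main}). For bounded divergences, the quadratic phase begins after $O(mH\log 2H)$ iterations, whatever the transitions, rewards, initial policy and $\tau$. Reverse KL adds $\log^*(e_0/\tau)$ iterations. The $\alpha$-divergences with $\alpha<-1$ add a multiple of $\log\log(e_0/\tau)$.
\item Second, we prove a global superlinear rate for every separable convex regularizer (Theorem~\ref{thm:universal}). It needs no smoothness, strong convexity or boundary condition, and its constant depends only on $m$ and $H$.
\item Third, we give lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:nonsep}). In particular, within the class of \cite{LGYYD}, the Newton count $\log_2\log(1/\eps)+O(1)$ holds uniformly in $\tau$ if and only if the divergence is bounded.
\end{itemize}

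\subsection{Background and related work}

With learning rate one, the method of \cite{LGYYD} coincides with regularized policy iteration. Geist, Scherrer and Pietquin \cite{GSP} proved that this iteration converges linearly, and the link between policy iteration and Newton's method goes back at least to Puterman and Brumelle \cite{PB}. For Shannon entropy, local quadratic convergence was shown by Cen et al.\ \cite{Cen} and, under fewer assumptions, by Liu, Li and Wei \cite{LLW}. The closest result is that of Z.~Li et al.\ \cite{LHW}, who obtain an explicit quadratic estimate for strongly convex regularizers. Our local estimate \eqref{eq:quad} is of the same kind and is not claimed as new.

Without regularization, Ye \cite{Ye} proved that Howard's policy iteration is strongly polynomial at a fixed discount. Hansen, Miltersen and Zwick \cite{HMZ} and Scherrer \cite{Sch} reduced the iteration bound to $O(mH\log 2H)$. The linear dependence on $m$ is optimal for that algorithm \cite{Han}. Recent extensions cover robust MDPs with structured polyhedral uncertainty \cite{ACG,ZY}. Ye's argument eliminates suboptimal actions one at a time, whereas the policies of \cite{LGYYD} never give up an action. We borrow from it the idea of charging iterations to the gaps at the optimum.

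For compact control sets, Bokanowski, Maroso and Zidani \cite{BMZ} proved asymptotic superlinear convergence of Howard's algorithm. Explicit superlinear rates for quasi-Newton methods are due to Rodomanov and Nesterov \cite{RN}. As in their work, we pass from a summability estimate to a rate by the arithmetic--geometric mean inequality.

\section{Approximate Newton method}

\subsection{The update and its entropy functions}

Fix priors $\mu_s\in\Delta$ with positive entries, put $L=1/\min_{s,a}\mu_{sa}$, and let
\begin{equation}\label{eq:fdiv}
h_s(p)=\sum_a\mu_{sa}\,\phi(p_a/\mu_{sa}).
\end{equation}
We call $\phi\in C^2(0,\infty)$ \emph{admissible} if
\[
\phi(1)=0,\qquad \phi'(0+)=-\infty,\qquad \sigma:=\inf_{(0,L]}\phi''>0,
\]
and we set $\phi(0)=\phi(0+)$. These are the assumptions of \cite{LGYYD}, with strong convexity required only on the range of arguments that occur. They cover the $\alpha$-divergences
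\[
\phi_\alpha(x)=\frac4{1-\alpha^2}\bigl(1-x^{(1+\alpha)/2}\bigr)\quad(\alpha<1,\ \alpha\ne-1),
\]
the KL divergence $\phi_1(x)=x\log x$, and the reverse KL divergence $\phi_{-1}(x)=-\log x$. The Hellinger divergence is $\phi_0/2$.

With learning rate one, the update of \cite{LGYYD} chooses $\pi\sps{k+1}_s\in\Delta$ so that
\begin{equation}\label{eq:foc}
\tau\phi'\bigl(\pi\sps{k+1}_{sa}/\mu_{sa}\bigr)-r_{sa}-\gamma(P^av_{\pi\sps k})_s\quad\text{does not depend on }a.
\end{equation}
This is the optimality condition for
\begin{equation}\label{eq:update}
\pi\sps{k+1}_s\in\operatorname*{arg\,max}_{p\in\Delta}\Bigl\{\sum_ap_a\bigl(r_{sa}+\gamma(P^av_{\pi\sps k})_s\bigr)-\tau h_s(p)\Bigr\}.
\end{equation}
We use \eqref{eq:update}, with arbitrary tie-breaking, to define the method for more general regularizers. The regularizer is \emph{separable} if
\[
h_s(p)=\sum_a\phi_{sa}(p_a),
\]
where each $\phi_{sa}:[0,1]\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $(0,1)$. This includes \eqref{eq:fdiv}.

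The maximum in \eqref{eq:update}, viewed as a function of the value vector, is a monotone $\gamma$-contraction. Its fixed point is $v^*$, and we take $\pi^*$ to be a maximizer at $v^*$; see \cite{GSP}. The initial policy may be any policy with finite $h_{\pi\sps0}$. The errors are
\[
u\sps k=v^*-v_{\pi\sps k},\qquad e_k=\|u\sps k\|_\infty .
\]

\subsection{The error as an integral of slopes}

Separability splits the loss of a policy into convex functions of one variable. The next lemma, proved in Section~\ref{pf:lemma}, bounds the slopes of these functions that an update can reach.

\begin{lemma}\label{lem:slopes}
Let the regularizer be separable. There are real numbers $g_{sa}$, called the gaps, such that
\[
c_{sa}(p):=\tau\phi_{sa}(p)-\tau\phi_{sa}(\pi^*_{sa})+g_{sa}(p-\pi^*_{sa})\ge0\qquad(0\le p\le1)
\]
and the following statements hold.

(a) For every $k$,
\begin{equation}\label{eq:eval}
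u\sps k_s=\sum_ac_{sa}(\pi\sps k_{sa})+\gamma(P_{\pi\sps k}u\sps k)_s,\qquad 0\le u\sps{k+1}\le u\sps k,\qquad e_{k+1}\le\gamma e_k .
\end{equation}

(b) Let $t_{sa}(p)$ be the absolute value of the right derivative of $c_{sa}$ at $p\in(0,1)$. Fix $k$, let $J_{sa}$ be the open interval between $\pi^*_{sa}$ and $\pi\sps{k+1}_{sa}$, and put $y_{sa}=\gamma(P^au\sps k)_s$. Then $c_{sa}(\pi\sps{k+1}_{sa})=\int_{J_{sa}}t_{sa}$. If $\pi\sps{k+1}_{sa}>\pi^*_{sa}$ and $\pi\sps{k+1}_{sb}<\pi^*_{sb}$, then
\begin{equation}\label{eq:exchange}
t_{sa}(p)+t_{sb}(p')\le\gamma e_k-y_{sa}\qquad(p\in J_{sa},\ p'\in J_{sb}).
\end{equation}
In particular,
\begin{equation}\label{eq:basic}
t_{sa}\le e_k\ \text{ on every }J_{sa},\qquad e_{k+1}\le H\max_s\sum_a\int_{J_{sa}}t_{sa}.
\end{equation}
\end{lemma}

\section{Global quadratic convergence}

For fixed $S,A,\gamma,\mu$ and $\phi$, let $N(\eps)$ be the least $k$ such that $e_k\le\eps e_0$ for all $P$, all $r$, all $\tau>0$ and all initial policies. For $R\ge3$ define
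\begin{equation}\label{eq:ell}
\ell(R)=\begin{cases}
0&\text{if }\phi(0+)<\infty,\\[2pt]
\log^*R&\text{if }\phi=\phi_{-1},\\[2pt]
\dfrac{\log\log R}{\log(1/\beta)}&\text{if }\phi=\phi_\alpha\text{ with }\alpha<-1,\text{ where }\beta=\dfrac{\alpha+1}{\alpha-1}\in(0,1).
\end{cases}
\end{equation}
Here $\log^*R$ is the number of natural logarithms needed to bring $R$ to at most $1$. The first case, that of bounded divergences, contains $\phi_\alpha$ for $-1<\alpha\le1$. Our main result is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $\phi$ be admissible and belong to one of the cases in \eqref{eq:ell}. There is a constant $C$, depending only on $\phi$ and $L$, such that the following statements hold with
\[
D=m(2+H\log8H)+CH\log2H .
\]

(a) For all $P,r,\tau$ and $\pi\sps0$, the first index $k_0$ with $e_{k_0}\le\sigma\tau/H$ satisfies
\[
k_0\le D+\ell\bigl(\max\{3,e_0/\tau\}\bigr).
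\]
For all $k\ge k_0$,
\[
e_k\le\frac{2\sigma\tau}H\,2^{-2^{k-k_0}},\qquad
\max_s\|\pi\sps{k+1}_s-\pi^*_s\|_1\le\frac2H\,2^{-2^{k-k_0}}.
\]

(b) For $0<\eps\le1/3$,
\[
N(\eps)\le D+\ell(1/\eps)+\log_2\log(1/\eps).
\]
For $\phi=\phi_\alpha$ with $\alpha\le1$, one can take $C=O_\alpha(\log L)$.
\end{theorem}

The experiments in \cite{LGYYD} use the uniform prior and four divergences. For these, $D=O(mH\log2H)$ with an absolute constant, and the bound reads as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Divergence&Bound on $N(\eps)$\\
\hline
KL and Hellinger&$D+\log_2\log(1/\eps)$\\
Reverse KL&$D+\log_2\log(1/\eps)+\log^*(1/\eps)$\\
$\alpha=-3$&$D+2\log_2\log(1/\eps)$\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The proof recovers \eqref{eq:source}. Estimate \eqref{eq:quad} gives $\|\pi\sps{k+1}_s-\pi^*_s\|_1\le e_k/(\sigma\tau)$ for every $k$. Since $c_{sa}$ is twice continuously differentiable near its interior minimizer, \eqref{eq:eval} gives $e_k=O(\|\pi\sps k-\pi^*\|^2)$ near $\pi^*$.
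\end{remark}

A uniform superlinear rate remains when only convexity and separability are assumed. The proof is in Section~\ref{pf:universal}.

\begin{theorem}\label{thm:universal}
Let $K=mH(2+\log H)$. For every separable regularizer and all $P,r,\tau$ and $\pi\sps0$,
\begin{equation}\label{eq:universal}
\sum_{k:\,e_k>0}\frac{e_{k+1}}{e_k}\le K,\qquad\text{and hence}\qquad e_k\le\Bigl(\frac Kk\Bigr)^ke_0\quad(k\ge1).
\end{equation}
In particular, for fixed $m$ and $H$, we have $N(\eps)\le(1+o(1))\log(1/\eps)/\log\log(1/\eps)$ as $\eps\to0$, uniformly in $\phi$ and $\mu$.
\end{theorem}

\paragraph{Connection with Howard's policy iteration.}
The proof of Theorem~\ref{thm:universal} uses the distribution of the slopes,
\begin{equation}\label{eq:nu}
\nu(B)=\sum_{s,a}\bigl|\{p\in(0,1):t_{sa}(p)\in B\}\bigr|,\qquad B\subset(0,\infty),
\end{equation}
where $|\cdot|$ is Lebesgue measure. The total mass of $\nu$ is at most $m$. Without regularization, $\nu$ consists of atoms at the absolute gaps, which is the setting of \cite{Ye,HMZ,Sch}. Under strong convexity, $\nu$ has a bounded density, which is the setting of \cite{LGYYD,LHW}. Theorem~\ref{thm:universal} uses only the total mass, and $K$ has the same order as Scherrer's bound for the unregularized algorithm.

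\section{Lower bounds}

\subsection{Sharpness of the iteration counts}

One family of MDPs shows that both theorems are sharp in $\eps$. It is constructed in Section~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
Let $|S|\ge3$, let $\phi$ be admissible, and put $T=(|S|-2)(|A|-1)$.

(a) In each case of \eqref{eq:ell} there is a constant $C$, depending only on $\phi,L,\gamma$, such that
\[
N(\eps)\ge T+\ell(1/\eps)+\log_2\log(1/\eps)-C
\]
for all sufficiently small $\eps$. For all sufficiently small $\tau$, some instance has $k_0\ge T+\ell(1/\tau)-C$.

(b) If $\phi(0+)=\infty$, then $N(\eps)-\log_2\log(1/\eps)\to\infty$ as $\eps\to0$.

(c) For the admissible function $\phi(x)=\exp(\exp(1/x))+x^2-\exp(\exp1)-1$,
\[
N(\eps)=(1+o(1))\frac{\log(1/\eps)}{\log\log(1/\eps)}.
\]
All these lower bounds are attained with rewards in $[-1,1]$ and $\pi\sps0=\mu$.
\end{theorem}

\subsection{Necessity of separability}

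The diagonal preconditioner of \cite{LGYYD} comes from separability. The next theorem, proved in Section~\ref{pf:nonsep}, shows that the polynomial constant in \eqref{eq:universal} also depends on it.

\begin{theorem}\label{thm:nonsep}
For every $\gamma\in(0,1)$ and every even $d$, there are an MDP with $|S|=|A|=d$, continuous strongly convex functions $h_s$ on $\Delta$, and an initial policy for which \eqref{eq:update} satisfies
\[
e_k\ge\tfrac14(\gamma/5)^ke_0>0\qquad\text{for }0\le k\le\frac{2^{d/6}}{d+1}-2 .
\]
\end{theorem}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:slopes}}\label{pf:lemma}

\begin{proof}
\textbf{Step 1: the functions $c_{sa}$.}
Put $q_{sa}=r_{sa}+\gamma(P^av^*)_s$. The vector $\pi^*_s$ maximizes the concave function $\sum_a(p_aq_{sa}-\tau\phi_{sa}(p_a))$ on $[0,1]^A$ subject to $\sum_ap_a=1$, and the maximum is $v^*_s$. The uniform distribution is feasible and lies in the interior of the domain. Hence the constraint has a Lagrange multiplier $\lambda_s$ \cite[Theorem~28.2]{Roc}. The Lagrangian separates over actions, so $c_{sa}\ge0$ with $g_{sa}=\lambda_s-q_{sa}$. For $p\in\Delta$ and $v\in\R^S$, the definitions give
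\begin{equation}\label{eq:identity}
v^*_s-\sum_ap_a\bigl(r_{sa}+\gamma(P^av)_s\bigr)+\tau h_s(p)
=\sum_a\Bigl[c_{sa}(p_a)+\gamma p_a\bigl(P^a(v^*-v)\bigr)_s\Bigr].
\end{equation}

\textbf{Step 2: part (a).}
Taking $p=\pi\sps k_s$ and $v=v_{\pi\sps k}$ in \eqref{eq:identity} gives the identity in \eqref{eq:eval}. Each matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative and has row sums $H$. Thus $u\sps k\ge0$.

By \eqref{eq:identity}, the update $\pi\sps{k+1}_s$ minimizes
\begin{equation}\label{eq:greedy}
\sum_a\bigl[c_{sa}(p_a)+p_ay_{sa}\bigr]\qquad\text{over }p\in\Delta.
\end{equation}
Comparison with $\pi\sps k_s$ shows that the minimum is at most $u\sps k_s$. Therefore $(I-\gamma P_{\pi\sps{k+1}})(u\sps k-u\sps{k+1})\ge0$, and $u\sps{k+1}\le u\sps k$. It follows that $u\sps{k+1}_s$ is at most the minimum in \eqref{eq:greedy}. Comparison with $\pi^*_s$ bounds that minimum by $\gamma e_k$.

\textbf{Step 3: part (b).}
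The function $c_{sa}$ is continuous, convex and monotone on the closure of $J_{sa}$, and it vanishes at $\pi^*_{sa}$. This gives the integral formula.

Starting from $\pi\sps{k+1}_s$, move a small mass $\eta$ from $a$ to $b$. By convexity, $c_{sa}$ decreases by at least $\eta t_{sa}(p)$ and $c_{sb}$ by at least $\eta t_{sb}(p')$. Minimality in \eqref{eq:greedy} gives
\[
t_{sa}(p)+t_{sb}(p')\le y_{sb}-y_{sa}\le\gamma e_k-y_{sa}.
\]
If $\pi\sps{k+1}_s\ne\pi^*_s$, then some probability is larger and another is smaller than under $\pi^*_s$. Hence $t_{sa}\le e_k$ on every $J_{sa}$. The last claim follows from \eqref{eq:eval} at index $k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
For the regularizer \eqref{eq:fdiv},
\[
t_{sa}(p)=\bigl|\tau\phi'(p/\mu_{sa})+g_{sa}\bigr|.
\]
We first record the local estimate. We then show that, apart from boundedly many exceptions, each iteration obeys a scalar inequality that involves neither $P$ nor $r$.

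\textbf{Step 1: the local estimate.}
We have $c_{sa}''\ge\sigma\tau/\mu_{sa}$. By \eqref{eq:basic},
\[
0\le t_{sa}(p)\le e_k-\frac{\sigma\tau}{\mu_{sa}}\bigl|p-\pi\sps{k+1}_{sa}\bigr|\qquad(p\in J_{sa}).
\]
Thus $|J_{sa}|\le\mu_{sa}e_k/(\sigma\tau)$ and $\int_{J_{sa}}t_{sa}\le\mu_{sa}e_k^2/(2\sigma\tau)$. Summing over actions gives
\begin{equation}\label{eq:quad}
\|\pi\sps{k+1}_s-\pi^*_s\|_1\le\frac{e_k}{\sigma\tau},\qquad e_{k+1}\le\frac{H}{2\sigma\tau}\,e_k^2 .
\end{equation}
The numbers $z_k=He_k/(2\sigma\tau)$ satisfy $z_{k+1}\le z_k^2$ and $z_{k_0}\le1/2$. This proves the two error bounds in (a). It also gives
\begin{equation}\label{eq:relative}
e_{k_0+j}\le2^{1-2^j}e_{k_0}\le2^{1-2^j}e_0 .
\end{equation}

\textbf{Step 2: few iterations are exceptional.}
Call iteration $k$ \emph{exceptional} if some pair $(s,a)$ satisfies
\[
\frac{e_{k+1}}{4H}<|g_{sa}|<2e_k,
\]
and \emph{regular} otherwise. If the same pair makes both $k$ and $k'>k$ exceptional, then
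\[
\tfrac12|g_{sa}|<e_{k'}\le\gamma^{k'-k-1}e_{k+1}<4H\gamma^{k'-k-1}|g_{sa}|.
\]
Since $\log(1/\gamma)\ge1/H$, this forces $k'-k-1<H\log8H$. The number of exceptional iterations is therefore at most
\[
M:=m(2+H\log8H).
\]

\textbf{Step 3: regular iterations.}
Define the nondecreasing function
\[
\omega(y)=\int_0^L\min\{|\phi'(x)|,y\}\,dx .
\]
Let $k$ be regular. We claim that, for $p\in J_{sa}$,
\[
t_{sa}(p)\le\frac{e_{k+1}}{4H}+\min\bigl\{\tau|\phi'(p/\mu_{sa})|,\,e_k\bigr\}.
\]
If $|g_{sa}|\le e_{k+1}/(4H)$, this follows from the triangle inequality and $t_{sa}(p)\le e_k$. Otherwise $|g_{sa}|\ge2e_k$, so $\tau|\phi'(p/\mu_{sa})|\ge|g_{sa}|-t_{sa}(p)\ge e_k$. The minimum then equals $e_k$, and the claim holds again.

Now integrate, using $\sum_a|J_{sa}|\le2$ and the substitution $x=p/\mu_{sa}$. This gives
\[
\sum_a\int_{J_{sa}}t_{sa}\le\frac{e_{k+1}}{2H}+\tau\,\omega(e_k/\tau).
\]
By \eqref{eq:basic}, every regular iteration satisfies
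\begin{equation}\label{eq:regular}
e_{k+1}/\tau\le2H\,\omega(e_k/\tau).
\end{equation}

\textbf{Step 4: the entry time.}
In each case we choose $X\ge1$ and rewrite \eqref{eq:regular} in terms of $w_k=e_k/(\tau X)$.
\begin{itemize}
\item If $\phi(0+)<\infty$, then $B=\int_0^L|\phi'|$ is finite by convexity. With $X=\max\{1,2HB\}$, a regular iteration gives $w_{k+1}\le1$.
\item If $\phi=\phi_{-1}$, then $\omega(y)=1+\log(Ly)$ for $y\ge1/L$. Take $X=16H^2L$. Since $2+\log(LX)=2+2\log(4HL)\le8HL$, we have $2H\omega(Xw)\le X\max\{1,\log w\}$ for $w\ge1$. A regular iteration gives $w_{k+1}\le\max\{1,\log w_k\}$.
\item If $\phi=\phi_\alpha$ with $\alpha<-1$, then $|\phi'(x)|=(1-\beta)x^{-1/(1-\beta)}$. The set where $|\phi'|>z$ has length at most $z^{\beta-1}$, so $\omega(y)\le y^\beta/\beta$. With $X=(2H/\beta)^{1/(1-\beta)}$, a regular iteration gives $w_{k+1}\le w_k^\beta$.
\end{itemize}
Let $R\ge\max\{3,w_0\}$. Exceptional iterations do not increase $w_k$. In each case, $w_k\le3$ after at most $\ell(R)+1$ regular iterations. Contraction by $\gamma$ then brings the error from $3\tau X$ down to $\sigma\tau/H$. Hence
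\begin{equation}\label{eq:entry}
k_0\le M+\ell(R)+2+H\max\{0,\log(3HX/\sigma)\}.
\end{equation}
The last two terms total at most $CH\log2H$. Since $w_0\le e_0/\tau$, this proves (a).

For $\phi=\phi_\alpha$ we have $\sigma=L^{(\alpha-3)/2}$, and $B=O_\alpha(L^2)$ when $\alpha>-1$. Thus $\log(3HX/\sigma)=O_\alpha(\log(HL))$, which gives the stated size of $C$.

\textbf{Step 5: relative accuracy.}
By \eqref{eq:relative}, at most $\log_2\log(1/\eps)+3$ iterations are needed after $k_0$. This proves (b) in the bounded case.

In the other two cases, put $q=2$ if $\alpha=-1$ and $q=1/(1-\beta)$ if $\alpha<-1$. If $w_0\le\eps^{-q}$, apply \eqref{eq:entry} with $R=\eps^{-q}$ and use $\ell(\eps^{-q})\le\ell(1/\eps)+O_\alpha(1)$. If $w_0>\eps^{-q}$, the first regular iteration already gives $w_{k+1}\le w_0^{1-1/q}\le\eps w_0$, so $M+1$ iterations suffice. Enlarging $C$ completes the proof.
\end{proof}

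\subsection{Proof of Theorem~\ref{thm:universal}}\label{pf:universal}

\begin{proof}
\textbf{Step 1: truncate the slopes at the progress made.}
Put $d_k=e_k-e_{k+1}$. We show that
\begin{equation}\label{eq:master}
e_{k+1}\le H\int_{(0,e_k]}\min\{t,d_k\}\,d\nu(t),
\end{equation}
with $\nu$ as in \eqref{eq:nu}. Assume $e_{k+1}>0$, and choose $s$ with $u\sps{k+1}_s=e_{k+1}$. Write $x_+=\max\{x,0\}$. Since $u\sps{k+1}\le u\sps k$,
\[
\gamma(P^au\sps{k+1})_s\le\min\{\gamma e_{k+1},y_{sa}\}=\gamma e_{k+1}-(\gamma e_{k+1}-y_{sa})_+ .
\]
Substituting into \eqref{eq:eval} gives
\begin{equation}\label{eq:maxstate}
\frac{e_{k+1}}H\le\sum_a\int_{J_{sa}}t_{sa}-\sum_a\pi\sps{k+1}_{sa}(\gamma e_{k+1}-y_{sa})_+ .
\end{equation}

Let $A_+$ and $A_-$ be the sets of actions where $\pi\sps{k+1}_{sa}-\pi^*_{sa}$ is positive and negative, respectively. The intervals $J_{sa}$ have the same total length $W$ over $A_+$ as over $A_-$, and $W>0$ by \eqref{eq:maxstate}. For $a\in A_+$ we have $\pi\sps{k+1}_{sa}\ge|J_{sa}|$. Hence
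\[
\frac{e_{k+1}}H\le\frac1W\sum_{a\in A_+}\sum_{b\in A_-}\int_{J_{sa}}\!\int_{J_{sb}}
\Bigl[t_{sa}(p)+t_{sb}(p')-(\gamma e_{k+1}-y_{sa})_+\Bigr]\,dp'\,dp .
\]
The bracket is at most $t_{sa}(p)+t_{sb}(p')$. By \eqref{eq:exchange} it is also at most $\gamma d_k$. It is therefore at most $\min\{t_{sa}(p),d_k\}+\min\{t_{sb}(p'),d_k\}$, and
\[
\frac{e_{k+1}}H\le\sum_a\int_{J_{sa}}\min\{t_{sa},d_k\}.
\]
Since $t_{sa}\le e_k$ on $J_{sa}$, this implies \eqref{eq:master}.

\textbf{Step 2: sum over the iterations.}
The measure $\nu$ does not depend on $k$. By \eqref{eq:master} and Tonelli's theorem,
\[
\sum_{k:\,e_k>0}\frac{e_{k+1}}{e_k}\le H\int_{(0,\infty)}\ \sum_{k:\,e_k\ge t}\frac{\min\{t,d_k\}}{e_k}\,d\nu(t).
\]
Fix $t>0$ and split the inner sum into two parts.

For indices with $e_k>Ht$, bound the summand by $t/e_k$. The last such term is less than $1/H$, and each earlier term is at most $\gamma$ times its successor. Their sum is at most $1$.

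The indices with $t\le e_k\le Ht$ are consecutive. The last contributes at most $1$. Each of the others contributes at most $d_k/e_k\le\log(e_k/e_{k+1})$, and these logarithms sum to at most $\log H$.

The inner sum is thus at most $2+\log H$. Since $\nu$ has mass at most $m$, the first inequality in \eqref{eq:universal} follows. If $e_k>0$, the second is the arithmetic--geometric mean inequality for the first $k$ ratios. Solving $(K/k)^k\le\eps$ gives the bound on $N(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
A cycle of states keeps the error away from zero for $T$ iterations. The error then passes to a state whose actions are tied at the optimum, where the regularizer determines how fast it decays. Below, $c$, $C$ and the constants in $O(1)$ depend only on $\phi,L,\gamma$. The meaning of ``sufficiently small'' may also depend on $|S|$ and $|A|$.

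\textbf{Step 1: the model.}
Let $n=|S|-2$, $S=\{0,1,\dots,n,\star\}$, $A=\{1,\dots,|A|\}$, and
\[
\theta=\frac{\gamma}{2L|A|},\qquad\delta=\frac{\theta^T}{2L}.
\]
\begin{itemize}
\item State $0$ is absorbing and has zero rewards.
\item At $s\in\{1,\dots,n\}$, action $a$ leads with probability $(a-1)/|A|$ to the predecessor of $s$ in the cycle $1,\dots,n$, and otherwise to $0$. The reward is $r_{sa}=\kappa_s-G_{sa}$, where
\[
G_{sa}=\theta^{s+n(a-1)}\ \ (a<|A|),\qquad G_{s,|A|}=0,\qquad
\kappa_s=\min_{p\in\Delta}\Bigl\{\sum_ap_aG_{sa}+\tau h_s(p)\Bigr\}.
\]
\item At $\star$, all rewards are zero. Action $1$ leads to $\star$ or to $n$, each with probability $1/2$. The other actions lead to $0$.
\end{itemize}
Start from $\pi\sps0=\mu$. Jensen's inequality gives $h_s\ge0=h_s(\mu_s)$. Thus $0\le\kappa_s\le1$, the rewards lie in $[-1,1]$, and the zero vector solves the Bellman equation. Consequently $v^*=0$, $e_0\le H$ and $u\sps k_0=0$. By \eqref{eq:eval} and \eqref{eq:identity},
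\begin{equation}\label{eq:cost}
u\sps k_s\ge\tau h_s(\pi\sps k_s)-\sum_a\pi\sps k_{sa}r_{sa}.
\end{equation}
Testing interior points $p$ close to the last vertex shows that $\kappa_s\to0$ as $\tau\to0$. We take $\tau$ small enough that every $\kappa_s\le\delta$.

\textbf{Step 2: the cycle.}
Write $j\in\{1,\dots,T\}$ as $j=s+n(a-1)$ with $1\le s\le n$ and $1\le a<|A|$. We prove by induction on $j$ that
\begin{equation}\label{eq:cycle}
u\sps{j-1}_s\ge\frac{\theta^j}{2L}.
\end{equation}
All actions $b\le a$ have $G_{sb}\ge\theta^j$. By \eqref{eq:cost}, it suffices to show that $\pi\sps{j-1}_s$ gives these actions total probability at least $1/L$. This holds for $j=1$.

For $j>1$, the induction hypothesis applies to the predecessor of $s$. So for every $b>a$,
\[
\gamma(P^bu\sps{j-2})_s-\gamma(P^au\sps{j-2})_s\ge\frac{\gamma}{|A|}\cdot\frac{\theta^{j-1}}{2L}=\theta^j\ge G_{sa}-G_{sb}.
\]
By \eqref{eq:foc}, $\pi\sps{j-1}_{sb}/\mu_{sb}\le\pi\sps{j-1}_{sa}/\mu_{sa}$. If the right side is at least $1$, action $a$ alone has probability at least $1/L$. Otherwise the actions $b>a$ have total probability at most $1-\mu_{sa}$. This proves \eqref{eq:cycle}. In particular, $u\sps{T-1}_n\ge\delta$.

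\textbf{Step 3: the tied state.}
For $y\ge0$, let $p(y)$ minimize $h_\star(p)+yp_1$ over $\Delta$, and put $\chi(y)=h_\star(p(y))$. Comparing the minimizers at two values of $y$ shows that $p_1(y)$ is nonincreasing and $\chi$ is nondecreasing. The update at $\star$ is $p(y)$ with $y=\gamma(u\sps k_\star+u\sps k_n)/(2\tau)$. Define
\[
\xi_0=\delta/\tau,\qquad\xi_{i+1}=\chi(\gamma\xi_i/2).
\]
Step 2 and \eqref{eq:cost} give $u\sps{T-1+i}_\star\ge\tau\xi_i$ for $i\ge1$, by induction. Hence
\begin{equation}\label{eq:minorant}
e_{T-1+i}\ge\tau\xi_i\qquad(i\ge0).
\end{equation}

We now estimate $\chi$. Let $z=p_1(y)/\mu_{\star1}\in(0,1]$. By the optimality condition, the other actions share a common ratio $z'=p_a(y)/\mu_{\star a}\in[1,L]$, and
\[
\phi'(z')-\phi'(z)=y,\qquad z'-1\le L(1-z).
\]
Subtracting $\phi'(1)(x-1)$ from $\phi$ makes it nonnegative and leaves $h_\star$ unchanged. Therefore
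\[
\chi(y)\ge\frac{\phi(z)-\phi'(1)(z-1)}L\ge\frac{\sigma(1-z)^2}{2L}.
\]
If $z\ge1/2$, then $y\le(L+1)(1-z)\max_{[1/2,L]}\phi''$. If $z<1/2$, then $\chi(y)\ge\sigma/(8L)$. So for some $c\in(0,1)$,
\begin{equation}\label{eq:chi}
\chi(\gamma\xi/2)\ge c\min\{\xi,1\}^2\qquad(\xi\ge0).
\end{equation}
Since $\phi'$ is bounded on $[1,L]$, we also have
\begin{equation}\label{eq:chilarge}
\chi(y)\ge\frac{\phi(z)}L-O(1),\qquad-\phi'(z)=y+O(1).
\end{equation}

\textbf{Step 4: parts (a) and (b).}
Fix a large constant $Y>\max\{4L,\sigma\}$. For small $\tau$ we find an index $i_0\ge0$ with $\xi_{i_0}\ge Y$.
\begin{itemize}
\item If $\phi(0+)<\infty$, take $i_0=0$.
\item If $\phi(0+)=\infty$, then \eqref{eq:chilarge} gives $\chi(y)\to\infty$ as $y\to\infty$. Each fixed $\xi_i$ tends to infinity as $\tau\to0$, so we can take $i_0\to\infty$.
\item If $\phi=\phi_{-1}$, then \eqref{eq:chilarge} gives $\xi_{i+1}\ge(\log\xi_i)/(2L)$ whenever $\xi_i\ge Y$. In that range, $w_i=4L\xi_i$ satisfies $w_{i+1}\ge\log w_i$. Since $w_0\ge\log(1/\tau)$ for small $\tau$, we can take $i_0\ge\log^*(1/\tau)-C$.
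\item If $\phi=\phi_\alpha$ with $\alpha<-1$, then \eqref{eq:chilarge} gives $\xi_{i+1}\ge c\,\xi_i^\beta$ whenever $\xi_i\ge Y$. In that range, $w_i=c^{-1/(1-\beta)}\xi_i$ satisfies $w_{i+1}\ge w_i^\beta$. Since $w_0\ge\tau^{-1/2}$ for small $\tau$, we can take $i_0\ge\ell(1/\tau)-C$.
\end{itemize}
By \eqref{eq:minorant}, $e_{T-1+i_0}>\sigma\tau$, so $k_0\ge T+i_0$.

Now put $\tau=\sqrt\eps$. By \eqref{eq:chi}, $\xi_{i_0+i}\ge c^{2^i-1}$. For small $\eps$, this exceeds $H\sqrt\eps$ at some $i\ge\log_2\log(1/\eps)-C$. Then \eqref{eq:minorant} gives $e_{T-1+i_0+i}>H\eps\ge\eps e_0$, and so
\[
N(\eps)\ge T+i_0+\log_2\log(1/\eps)-C.
\]
This proves (b). It also proves (a), because $\ell(\eps^{-1/2})\ge\ell(1/\eps)-C$.

\textbf{Step 5: part (c).}
The function $\exp(\exp(1/x))$ is convex, so $\phi''\ge2$ and $\phi$ is admissible. With $V=\exp(\exp(1/z))$, the second relation in \eqref{eq:chilarge} reads
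\[
V\log V\,(\log\log V)^2=y+O(1).
\]
Hence $\chi(y)\ge y/(\log y)^{1+o(1)}$ as $y\to\infty$.

Put $\tau=\eps^2$. There is $\rho=(\log(1/\eps))^{-1-o(1)}$ such that $\chi(\gamma\xi/2)\ge\rho\xi$ for all $\xi\in[\eps^{-1},\eps^{-2}]$. Since $\chi$ is nondecreasing, $\xi_i\ge\delta\rho^i/\eps^2$ for as long as $\delta\rho^i>H\eps$. For these $i$, \eqref{eq:minorant} gives $e_{T-1+i}>\eps e_0$. This proves the lower bound, and Theorem~\ref{thm:universal} gives the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonsep}}\label{pf:nonsep}

\begin{proof}
\textbf{Step 1: the model.}
Let $S=A=\{1,\dots,d\}$, $r=0$ and $\tau=1$. From every state, action $a$ leads to state $a$.

Choose a maximal family $U_1,\dots,U_n$ of subsets of size $d/2$ whose pairwise symmetric differences have more than $d/4$ elements. The Gilbert--Varshamov counting argument gives
\[
n\ge\binom d{d/2}\Big/\sum_{i\le d/4}\binom di\ge\frac{2^d}{(d+1)2^{0.82d}}\ge\frac{2^{d/6}}{d+1}.
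\]
Let $p^j$ be the uniform distribution on $U_j$, and let $w^j$ be the indicator vector of the complement of $U_j$. Then $p^j\cdot w^j=0$, and $p^i\cdot w^j\ge1/4$ for $i\ne j$. Put $\theta=\gamma/5$, $b^j=\theta^jw^{j+1}$ for $j<n$, and $b^n=0$. Define
\[
h_s(p)=\min_\lambda\Bigl\{\sum_i\lambda_ib^i_s+\Bigl\|p-\sum_i\lambda_ip^i\Bigr\|_1\Bigr\},
\]
where $\lambda$ ranges over probability vectors of length $n$. This function is convex, continuous and nonnegative, and it vanishes at $p^n$. Hence $v^*=0$.

\textbf{Step 2: the iterates.}
Fix $j\le n$, let $y=\gamma\theta^{j-1}w^j$, and minimize $h_s(p)+p\cdot y$ jointly in $p$ and $\lambda$. Since $\|y\|_\infty<1$, every minimizer has $p=\sum_i\lambda_ip^i$. Moreover,
\[
b^j_s+p^j\cdot y\le\theta^j<\gamma\theta^{j-1}/4\le b^i_s+p^i\cdot y\qquad(i\ne j).
\]
So $p^j$ is the unique minimizer, and $h_s(p^j)=b^j_s$. Adding a constant vector to $y$ does not change the minimizer.

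For $j<n$, the policy that plays $p^j$ in every state has error vector
\[
\theta^j\bigl(w^{j+1}+\gamma H(p^j\cdot w^{j+1})\mathbf 1\bigr).
\]
Its update therefore plays $p^{j+1}$ in every state. Starting from $p^1$, we obtain
\[
\frac{e_k}{e_0}\ge\theta^k\,\frac{1+\gamma H/4}{1+\gamma H}>\frac{\theta^k}4\qquad(0\le k\le n-2).
\]

\textbf{Step 3: strong convexity.}
Add $\eta\|p\|_2^2$ to each $h_s$. The optimal value changes by at most $H\eta$. Each update above has a unique maximizer. By compactness and induction, the first $n-1$ policies and their values converge to the unperturbed ones as $\eta\to0$. The strict inequalities therefore persist for small $\eta>0$.
\end{proof}

\section{Conclusion and Discussion}

The local theory assigns the same quadratic rate to all admissible divergences. Their global behavior differs, and it is governed by the growth of $\phi$ at zero. Bounded divergences keep the Newton count uniformly in $\tau$, after an initial phase of the same order as the known bound for Howard's algorithm. Unbounded divergences need more iterations, because an update can nearly discard an action that is tied at the optimum and then pay a large penalty for doing so. Every separable convex regularizer still has the rate $(K/k)^k$.

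The lower bounds settle the dependence on $\eps$ and show that the factor $|S||A|$ in Theorem~\ref{thm:main} is necessary. They do not establish that the factor $H\log2H$ is optimal. For a large model with moderate $\tau$, the earlier entry bound $O(H\log(He_0/(\sigma\tau)))$ can be smaller than ours, and one may take the minimum of the two. All results here assume exact policy evaluation, and extending them to iterative linear solvers remains open.

\end{document}
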